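\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\md}{\mathsf{mod}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\Off}{\mathit{Off}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}

\title{Complete Postulates for Minimal Change Updates of\\
\dl{ALCOIF} Ontologies and Hybrid Knowledge Bases}
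\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winslett's minimal change semantics is the standard model-based way of
updating an ABox under a static TBox, and it underlies the operator of Slota
and Leite for hybrid knowledge bases. It is commonly justified by the
postulates of Katsuno and Mendelzon. These, however, describe a whole class of
operators on finite propositional languages. They do not tell us which laws
the semantics itself obeys on ontologies.

We determine these laws, over a fixed countably infinite domain, for every
logic between \dl{ALCOIF}, a fragment of OWL DL, and first-order logic. By a
postulate we mean a Boolean combination of implications between terms built
from Boolean connectives and updates. A postulate is valid exactly when it
follows from five of Katsuno and Mendelzon's postulates and one further law,
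and validity is \textsc{ExpTime}-complete. The proof rests on a representation
theorem: every operator on a finite propositional language that obeys the six
laws is reproduced, on all update sequences, by one static \dl{ALCOIF} TBox,
with formulae translated into concept assertions. Completeness is lost if
nominals, inverse roles or functionality are removed from \dl{ALCOIF}. For the
same range of logics, we show that four laws axiomatise the postulates about
the skeptical consequences of one finite ground program under the hybrid
operator.
\end{abstract}

\section{Introduction}

This paper asks which postulates are satisfied when an ontology, alone or
together with nonmonotonic rules, is updated by minimal change. We answer the
question for expressive Description Logics by giving finite, sound and
complete sets of axioms.

The minimal change semantics (Winslett 1990) moves every model of a knowledge
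base to those models of the new information that differ from it in an
inclusion-minimal set of atoms. It has been the basis of much work on ABox
updates (Liu et al.\ 2006; De Giacomo et al.\ 2009; Kharlamov et al.\ 2013).
Slota and Leite (2010) combined it with the stable model semantics and
obtained an update operator for hybrid knowledge bases, in which a TBox and a
program stay fixed while a sequence of ABoxes records the changes in the
world. The first reason they give for choosing Winslett's semantics is that it
satisfies the eight postulates KM~1--KM~8 of Katsuno and Mendelzon (1991).
Their work raises three questions.

\begin{enumerate}
\item The eight postulates concern finite propositional languages. Which
postulates, among these or any others, hold for ontologies?
\item The TBox acts as a set of integrity constraints, a treatment that has
been criticised for giving unintended results (Herzig and Rifi 1999). Which
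update behaviours can be obtained from a static TBox at all?
\item The hybrid operator violates several of the eight postulates. Which laws
does it obey?
\end{enumerate}

The second question is illustrated by a system whose changes have a direction.

\begin{example}[Directed change]\label{ex:light}
A traffic light cycles through the states $0,1,2$. On learning that its state
is now in a set $\alpha$, we expect it to have advanced to the first state in
$\alpha$. This operator satisfies KM~1--KM~8. Yet no integrity constraints
over a finite propositional language produce it under minimal change, however
the states are encoded. To see this, take two models of the constraints that
encode different states and differ in as few atoms as possible. No third model
lies between them. Hence each is an outcome of learning that the light has
left the state of the other, and in one of the two cases the light runs
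backwards.
\end{example}

Existing representation theorems do not answer these questions. Katsuno and
Mendelzon characterise the operators induced by arbitrary faithful partial
orders, with no connection between the orders of different worlds, and Ribeiro
et al.\ (2019) extend this line of work to logics that are not finitary.
Lehmann et al.\ (2001) obtain further laws for revision by deriving all orders
from one totally ordered distance. Their characterisation uses an infinite
scheme, which cannot be avoided (see Ben-Naim 2006). For concrete notions of
closeness, Herzig (1996) studies axioms for the propositional version of
Winslett's semantics that refer to the atoms occurring in formulae, and
Aguilera-Ventura et al.\ (2023) show that Hamming distance over infinitely many
atoms yields two of Lewis's conditional logics. In Description Logics, the
main concerns have been expressibility, decidability and the verification of
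individual postulates (Baader et al.\ 2005; Kharlamov et al.\ 2013;
Zheleznyakov et al.\ 2020). Later work on hybrid updates widened the class of
knowledge bases that can be updated (Slota et al.\ 2011). We know of no
earlier completeness theorem for the postulates of Winslett's semantics on
ontologies, or for those of the hybrid operator.

The missing law turns out to be the following one, which we call \emph{Relay}:
\[
\phi\diamond\alpha \quad\text{implies}\quad
\bigl(\phi\diamond(\alpha\lor\beta)\bigr)\lor(\beta\diamond\alpha)\enspace.
\]
If an outcome of updating by $\alpha$ is lost once $\beta$ is offered as an
alternative, then a model of $\beta$ lies on the way to it, and the same
outcome is reached from there. Over a fixed countably infinite domain, we
prove the following.

\begin{itemize}
\item An operator on a finite propositional language is reproduced by a static
\dl{ALCOIF} TBox, with formulae translated into assertions of complex
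concepts, if and only if it satisfies KM~1, KM~2, KM~4, KM~5, KM~8 and Relay.
Arbitrary first-order constraints yield no further operators
(Theorem~\ref{thm:rep}). The traffic light is among the operators obtained.
\item For every logic between \dl{ALCOIF} and first-order logic, these six
laws axiomatise all valid postulates in the sense of
Definition~\ref{def:post}, including those with nested updates and several
initial knowledge bases (Theorem~\ref{thm:complete}). Validity is
\textsc{ExpTime}-complete (Theorem~\ref{thm:exptime}).
\item Nominals, inverse roles and functionality are all needed. If one of them
is removed from \dl{ALCOIF}, then KM~3, which does not follow from the six
laws, becomes valid (Theorem~\ref{thm:sharp}).
\item For every logic between \dl{ALCOIF} and first-order logic, four laws
axiomatise the postulates about the skeptical consequences of one finite
ground program under the hybrid operator (Theorem~\ref{thm:hybrid}). Subject
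to these laws, the consequences of finitely many update sequences can be
prescribed freely (Proposition~\ref{prop:free}).
\end{itemize}

Section~\ref{sec:prelim} fixes the semantics and the language of postulates.
Section~\ref{sec:rep} presents the representation theorem, and
Section~\ref{sec:prop} derives the axiomatisations. Section~\ref{sec:concl}
concludes. The longer proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

We use the semantics of Slota and Leite (2010). All interpretations share one
countably infinite domain $\Delta$ of constants, each of which denotes itself.
We identify an interpretation with the set of ground atoms true in it, and
write $\md(\cdot)$ for the set of models of a theory.

\subsection{Description Logics}

Concepts of \dl{ALCOIF} are built from $\top$, $\bot$, concept names and
nominals $\{a\}$ by $\lnot$, $\sqcap$, $\sqcup$, $\exists R.C$ and
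$\forall R.C$, where $R$ is a role name $P$ or its inverse $P^-$. They have
their usual meaning (Baader et al.\ 2003). A TBox is a finite set of
inclusions $C\sqsubseteq D$ and statements that a role is functional. An ABox
is a finite set of assertions $C(a)$ and $R(a,b)$, where $C$ may be complex.
Omitting the letter \dl{O}, \dl{I} or \dl{F} forbids nominals, inverse roles
or functionality, respectively.

We call a logic \emph{expressive} if its TBoxes and ABoxes are first-order
theories, possibly with equality, and include those of \dl{ALCOIF}. Examples
are the logics \dl{SHOIN} and \dl{SROIQ} behind OWL DL and OWL~2 DL, and
first-order logic itself.

\subsection{Classical Updates}

For sets of atoms $I$ and $J$, let
\[
[I,J]=\{K \mid I\cap J\subseteq K\subseteq I\cup J\}\enspace.
\]
Thus $K\in[I,J]$ means that $K$ differs from $I$ only where $J$ does. We also
write this as $K\le_I J$. The relation $\le_I$ is a partial order, and
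$K\in[I,J]$ implies that $[I,K]$ and $[K,J]$ are subsets of $[I,J]$.

\begin{definition}[Minimal change update]
For sets of interpretations $M$ and $N$,
\[
M\oplus N=\{J \mid [I,J]\cap N=\{J\}\text{ for some } I\in M\}\enspace.
\]
For a theory $\mathcal S$, a TBox $\T$ and a sequence of ABoxes
$\A=(\A_1,\dots,\A_n)$ with $n\ge0$,
\[
\md(\mathcal S\oplus^{\T}\A)=
\md(\T\cup\mathcal S)\oplus\md(\T\cup\A_1)\oplus\dots\oplus\md(\T\cup\A_n)
\enspace,
\]
where $\oplus$ associates to the left.
\end{definition}

\subsection{Hybrid Update Operator}

A \emph{program} $\Prog$ is a finite set of ground rules
$p\leftarrow q_1,\dots,q_k,\mathit{not}\ s_1,\dots,\mathit{not}\ s_l$. An atom
is \emph{known} in a set $M$ of interpretations if it belongs to every member
of $M$. The reduct $\Prog^M$ is obtained by deleting each rule for which some
$s_j$ is known in $M$, and deleting the negative bodies of the other rules.

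\begin{definition}[Dynamic stable model; Slota and Leite 2010]
For a program $\Prog$ without negation, let $\mathsf{heads}(M)$ be the set of
heads of rules whose body atoms are all known in $M$, and let
\[
T_{\Prog\oplus^{\T}\A}(M)=\md(\mathsf{heads}(M)\oplus^{\T}\A)\enspace.
\]
For an arbitrary program $\Prog$, a nonempty set $M$ is a \emph{minimal change
dynamic stable model} of $\Prog\oplus^{\T}\A$, briefly a \emph{stable model},
if it is the least fixed point of $T_{\Prog^M\oplus^{\T}\A}$ with respect to
the order $\supseteq$.
\end{definition}

The operator is monotonic and takes finitely many values, so this fixed point
is reached in finitely many steps from the set of all interpretations. The
ABoxes enter only through the sets $\md(\T\cup\A_i)$. The definition therefore
applies to any sequence of subsets of $\md(\T)$.

\subsection{Postulates}

To speak about all postulates we need a formal language for them, as Tur\'an
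and Yaggie (2014) did for revision.

\begin{definition}[Postulate]\label{def:post}
\emph{Terms} are built from variables, $\top$ and $\bot$ by $\lnot$, $\land$,
$\lor$ and a binary symbol $\diamond$. A \emph{postulate} is a Boolean
combination of statements $s\le t$, read ``$s$ implies $t$'', where $s$ and
$t$ are terms.

Given a TBox $\T$ and an ABox $\A_x$ for each variable $x$, put
$\val{x}=\md(\T\cup\A_x)$, interpret the Boolean symbols in the algebra of
subsets of $\md(\T)$, and put $\val{s\diamond t}=\val{s}\oplus\val{t}$. The
statement $s\le t$ is true if $\val{s}\subseteq\val{t}$. A postulate is
\emph{valid} for a logic if it is true for all TBoxes and ABoxes of that
logic.
\end{definition}

Writing $s=t$ for mutual implication, we can state seven of Katsuno and
Mendelzon's postulates.

\medskip
\begin{tabular}{ll}
\textbf{KM~1} & $\phi\diamond\alpha\le\alpha$.\\
\textbf{KM~2} & If $\phi\le\alpha$, then $\phi\diamond\alpha=\phi$.\\
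\textbf{KM~3} & If $\phi\ne\bot$ and $\alpha\ne\bot$, then
  $\phi\diamond\alpha\ne\bot$.\\
\textbf{KM~4} & If $\phi=\psi$ and $\alpha=\beta$, then
  $\phi\diamond\alpha=\psi\diamond\beta$.\\
\textbf{KM~5} & $(\phi\diamond\alpha)\land\beta\le
  \phi\diamond(\alpha\land\beta)$.\\
\textbf{KM~6} & If $\phi\diamond\alpha\le\beta$ and
  $\phi\diamond\beta\le\alpha$, then $\phi\diamond\alpha=\phi\diamond\beta$.\\
\textbf{KM~8} & $(\phi\lor\psi)\diamond\alpha=
  (\phi\diamond\alpha)\lor(\psi\diamond\alpha)$.
\end{tabular}
\medskip

\noindent The remaining one, KM~7, assumes that $\phi$ decides every atom.
Conditions on the vocabulary, such as this one, are outside our language.

\section{Representation by a Static TBox}\label{sec:rep}

We first isolate the laws in an algebraic form. We then describe their finite
models, and finally build a TBox for each such model.

\begin{definition}[Update algebra]
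An \emph{update algebra} is a Boolean algebra, possibly with only one element,
with a binary operation $\diamond$ that satisfies KM~1, KM~2, KM~5, KM~8 and
\[
\textbf{Relay}\qquad
\phi\diamond\alpha\le
\bigl(\phi\diamond(\alpha\lor\beta)\bigr)\lor(\beta\diamond\alpha)\enspace.
\]
\end{definition}

KM~4 holds in every such algebra because $\diamond$ is a function. An operator
on a finite propositional language that satisfies KM~4 amounts to a binary
operation on $2^V$, where $V$ is the set of valuations.

\begin{proposition}[Soundness]\label{prop:sound}
For every set $X$ of interpretations, $(2^X,\oplus)$ is an update algebra.
\end{proposition}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

Relay is not a consequence of the classical postulates.

\begin{example}[Independence of Relay]\label{ex:forbus}
The operator of Forbus (1989) minimises the number of changed atoms and
satisfies KM~1--KM~8. Over the atoms $p,q,r$, take the sets of valuations
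$\phi=\{\emptyset\}$, $\alpha=\{\{p,q\},\{q,r\}\}$ and $\beta=\{\{r\}\}$. Then
$\phi\diamond\alpha=\alpha$, $\phi\diamond(\alpha\lor\beta)=\beta$ and
$\beta\diamond\alpha=\{\{q,r\}\}$. The valuation $\{p,q\}$ violates Relay.
\end{example}

Finite update algebras can be presented as a kind of transition system.

\begin{definition}[Scheme]
A \emph{scheme} $\Sigma=(V,\Ch)$ consists of a finite nonempty set $V$ of
\emph{states} and a set $\Ch$ of \emph{channels}. A channel is a pair $(S,v)$
with a nonempty \emph{source} $S\subseteq V$ and a \emph{target} $v\in V$.
Every state must belong to some source. For $\phi,\alpha\subseteq V$ put
\[
\phi\diamond_\Sigma\alpha=(\phi\cap\alpha)\cup
\{v\in\alpha \mid S\cap\phi\ne\emptyset \text{ and } S\cap\alpha=\emptyset
\text{ for some }(S,v)\in\Ch\}\enspace.
\]
\end{definition}

So a channel leads from any state of its source to its target, unless a state
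of the source already satisfies the update. A channel $(\{v\},v)$ has no
effect, and we call it \emph{idle}.

\begin{proposition}[Finite update algebras]\label{prop:scheme}
If $V$ is finite and nonempty and $(2^V,\diamond)$ is an update algebra, then
$\diamond$ is $\diamond_\Sigma$ for some scheme $\Sigma$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

The next theorem is the main construction of the paper. Given sets $X_v$ for
$v\in V$, we write $X_\phi$ for $\bigcup_{v\in\phi}X_v$.

\begin{theorem}[Realisation of schemes]\label{thm:real}
For every scheme $\Sigma=(V,\Ch)$ there are an \dl{ALCOIF} TBox $\T$, a
constant $a$ and concepts $\St_v$ for $v\in V$ such that the sets
$X_v=\md(\T\cup\{\St_v(a)\})$ are nonempty, partition $\md(\T)$, and satisfy
\[
X_\phi\oplus X_\alpha=X_{\phi\diamond_\Sigma\alpha}
\qquad\text{for all }\phi,\alpha\subseteq V\enspace.
\]
\end{theorem}
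\begin{proof} See Appendix~\ref{app:tbox}. \end{proof}

Each $X_\phi$ is defined under $\T$ by the single assertion
$(\bigsqcup_{v\in\phi}\St_v)(a)$. Since the theorem gives an equality of sets
of models, it extends to update sequences of any length.

The difficulty is that every predicate may change and that every model of the
TBox counts, whether intended or not. We store the state in an infinite
structure that we call a register. A register cannot acquire a new value by a
minimal change, because a smaller change always achieves the same. It can be
erased, but it passes through all values on the way. A register can also be
locked by storing the complements of its predicates, and a locked register can
be filled by a minimal change. Three registers take turns at being empty,
locked and in use.

\begin{theorem}[Representation]\label{thm:rep}
Let $V$ be finite and nonempty, and let $\diamond$ be a binary operation on
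$2^V$. The following are equivalent.
\begin{enumerate}
\item $\diamond$ satisfies KM~1, KM~2, KM~5, KM~8 and Relay.
\item There are an \dl{ALCOIF} TBox $\T$ and a partition of $\md(\T)$ into
nonempty sets $X_v$, each defined by an \dl{ALCOIF} concept assertion, such
that $X_\phi\oplus X_\alpha=X_{\phi\diamond\alpha}$ for all
$\phi,\alpha\subseteq V$.
\item There are pairwise disjoint nonempty sets $X_v$ of interpretations such
that $\phi\diamond\alpha=\{v\mid X_v\cap(X_\phi\oplus X_\alpha)\ne\emptyset\}$
for all $\phi,\alpha\subseteq V$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

Condition 3 allows arbitrary constraints and only asks for the right
consequences after a single update. By Example~\ref{ex:forbus}, Forbus's
operator on three atoms cannot be obtained even in this weak sense.

\begin{example}\label{ex:schemes}
The traffic light of Example~\ref{ex:light} is given by the channels
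$(\{w\},w+1)$ and $(\{w,w+1\},w+2)$, with addition modulo 3. It is therefore
reproduced by a static \dl{ALCOIF} TBox.

Now take three states $u,v,w$ and the channels $(\{u,w\},v)$ and $(\{v\},v)$.
Then $\{w\}\diamond_\Sigma\{u,v\}=\emptyset$ while
$\{w\}\diamond_\Sigma\{v\}=\{v\}$. By Theorem~\ref{thm:real}, neither KM~3 nor
KM~6 is valid for \dl{ALCOIF}.
\end{example}

It is well known from circumscription that minimal first-order models need not
exist (Etherington et al.\ 1985), and copies of worlds are a familiar device
for representing abstract preferential structures (Schlechta 1992).
Theorem~\ref{thm:real} uses both ideas. Here, however, the orders cannot be
chosen: all of them are fixed by inclusion of differences, and the set of
worlds has to be defined by a finite TBox.

\section{Properties and Relations}\label{sec:prop}

The first consequence of the representation theorem is that no law has been
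overlooked.

\begin{theorem}[Completeness]\label{thm:complete}
For every expressive logic, a postulate is valid if and only if it holds in
all update algebras, that is, if and only if it follows from the Boolean laws,
KM~1, KM~2, KM~4, KM~5, KM~8 and Relay. Every invalid postulate has an
\dl{ALCOIF} counterexample in which each term denotes the models of the TBox
and a single concept assertion.
\end{theorem}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

In particular, \dl{ALCOIF}, \dl{SHOIN}, \dl{SROIQ} and first-order logic have
the same valid postulates. Any proposed postulate can be checked mechanically.

\begin{theorem}[Complexity]\label{thm:exptime}
For every expressive logic, validity of postulates is
\textsc{ExpTime}-complete.
\end{theorem}
\begin{proof} See Appendix~\ref{app:complexity}. \end{proof}

The TBox of Theorem~\ref{thm:real} uses a nominal, inverse roles and
functional roles. None of these can be dropped.

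\begin{theorem}[Weaker Description Logics]\label{thm:sharp}
KM~3 is valid for \dl{ALCIF}, \dl{ALCOI} and \dl{ALCOF}. Hence, among the
eight logics obtained from \dl{ALC} by adding some of \dl{O}, \dl{I} and
\dl{F}, the logic \dl{ALCOIF} is the only one for which KM~3 fails, and the
only one for which the axioms of Theorem~\ref{thm:complete} are complete.
\end{theorem}
\begin{proof} See Appendix~\ref{app:weak}. \end{proof}

\subsubsection*{Postulates of the hybrid update operator}

A program need not be recoverable from the result of updating it. We therefore
state postulates for the hybrid operator in terms of whole update sequences,
using the skeptical consequence relation of Slota and Leite (2010).

\begin{definition}[Hybrid postulate]
A \emph{hybrid postulate} is a Boolean combination of statements $s\le t$ and
$(s_1,\dots,s_n)\vdash t$, where $n\ge0$ and no term contains $\diamond$. Fix
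a TBox $\T$, an ABox for each variable, and one program $\Prog$. The statement
$(s_1,\dots,s_n)\vdash t$ is true if every stable model of
$\Prog\oplus^{\T}(\val{s_1},\dots,\val{s_n})$ is a subset of $\val{t}$. A
hybrid postulate is \emph{valid} for a logic if it is true for all programs
and all TBoxes and ABoxes of that logic.
\end{definition}

In the following laws, $\bar\alpha$ and $\bar\gamma$ range over finite
sequences. We regard $\top$ as the last member of the empty sequence.

\begin{description}
\item[H~1] $\bar\alpha\vdash\top$; and $\bar\alpha\vdash\phi\land\psi$ if and
only if $\bar\alpha\vdash\phi$ and $\bar\alpha\vdash\psi$.
\item[H~2] $(\bar\alpha,\beta)\vdash\beta$.
\item[H~3] If the last member of $\bar\alpha$ implies $\beta$, then
$(\bar\alpha,\beta,\bar\gamma)\vdash\psi$ if and only if
$(\bar\alpha,\bar\gamma)\vdash\psi$.
\item[H~4] $(\bar\alpha,\bot,\bar\gamma)\vdash\bot$.
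\end{description}

H~1 says that consequences are deductively closed, and H~4 that there is no
recovery from an inconsistent update. H~2 is the primacy of new information,
and H~3 extends indifference to empty updates. Slota and Leite proved primacy,
indifference to empty updates and syntax independence. The next theorem shows
that their list was close to exhaustive.

\begin{theorem}[Completeness for the hybrid operator]\label{thm:hybrid}
For every expressive logic, a hybrid postulate is valid if and only if it
holds in every Boolean algebra with a relation $\vdash$ that satisfies
H~1--H~4.
\end{theorem}
\begin{proof} See Appendix~\ref{app:hybrid}. \end{proof}

The reason is that rules can recognise the history of updates. Let $W$ be a
finite nonempty set. Call a sequence $(\alpha_1,\dots,\alpha_n)$ of nonempty
subsets of $W$ \emph{reduced} if $\alpha_{j-1}\not\subseteq\alpha_j$ for
$1\le j\le n$, where $\alpha_0=W$.

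\begin{proposition}[Free choice of consequences]\label{prop:free}
Let $\Hist$ be a finite set of reduced sequences, and for each
$h=(\alpha_1,\dots,\alpha_n)\in\Hist$ let $f(h)\subseteq\alpha_n$. There are
an \dl{ALCOIF} TBox $\T$, a program $\Prog$ and a partition of $\md(\T)$ into
nonempty sets $Y_w$ for $w\in W$, defined by \dl{ALCOIF} concept assertions
about one constant, with the following property. For each
$h=(\alpha_1,\dots,\alpha_n)\in\Hist$, the update
$\Prog\oplus^{\T}(Y_{\alpha_1},\dots,Y_{\alpha_n})$ has no stable model if
$f(h)=\emptyset$. Otherwise it has exactly one, which meets $Y_w$ if and only
if $w\in f(h)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:hybrid}. \end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For expressive logics, minimal change under a static TBox loses two of Katsuno
and Mendelzon's postulates, KM~3 and KM~6, and obeys a law that is absent from
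their list. With Relay added, the remaining five postulates of our language
are complete. They also describe exactly the finite operators that a static
TBox can reproduce. Some behaviours that are out of reach of finite
propositional constraints thus become available, while others, such as
counting the changed atoms, are out of reach of all constraints.

For the hybrid operator, every hybrid postulate that does not follow from
H~1--H~4 has a counterexample. Stronger guarantees of this form can only come
from restricting the TBoxes, the ABoxes or the programs, or from changing the
operator.

Our counterexamples depend on infinite descending chains of changes and on
complex concepts in ABoxes. We have not axiomatised the postulates of the
weaker logics in Theorem~\ref{thm:sharp}, and we have not treated hybrid
postulates that compare different programs or whole sets of stable models. It
would also be useful to find syntactic conditions on \dl{ALCOIF} knowledge
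bases that restore KM~3 and KM~6.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Aguilera-Ventura, C., Herzig, A., Liu, X., and Lorini, E. 2023.
Counterfactual reasoning via grounded distance. In \emph{Proc.\ KR}.
\item Baader, F., Calvanese, D., McGuinness, D., Nardi, D., and
Patel-Schneider, P., Eds. 2003. \emph{The Description Logic Handbook}.
Cambridge University Press.
\item Baader, F., Lutz, C., Mili\v{c}i\'c, M., Sattler, U., and Wolter, F.
2005. Integrating description logics and action formalisms: First results. In
\emph{Proc.\ AAAI}.
\item Ben-Naim, J. 2006. Lack of finite characterizations for the
distance-based revision. In \emph{Proc.\ KR}.
\item Blackburn, P., de Rijke, M., and Venema, Y. 2001. \emph{Modal Logic}.
Cambridge University Press.
\item Blackburn, P. and Seligman, J. 1995. Hybrid languages. \emph{Journal of
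Logic, Language and Information} 4.
\item De Giacomo, G., Lenzerini, M., Poggi, A., and Rosati, R. 2009. On
instance-level update and erasure in description logic ontologies.
\emph{Journal of Logic and Computation} 19.
\item Etherington, D., Mercer, R., and Reiter, R. 1985. On the adequacy of
predicate circumscription for closed-world reasoning. \emph{Computational
Intelligence} 1.
\item Forbus, K. 1989. Introducing actions into qualitative simulation. In
\emph{Proc.\ IJCAI}.
\item Herzig, A. 1996. The PMA revisited. In \emph{Proc.\ KR}.
\item Herzig, A. and Rifi, O. 1999. Propositional belief base update and
minimal change. \emph{Artificial Intelligence} 115.
\item Katsuno, H. and Mendelzon, A. 1991. On the difference between updating a
knowledge base and revising it. In \emph{Proc.\ KR}.
\item Kharlamov, E., Zheleznyakov, D., and Calvanese, D. 2013. Capturing
model-based ontology evolution at the instance level: The case of DL-Lite.
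\emph{Journal of Computer and System Sciences} 79, 835--872.
\item Lehmann, D., Magidor, M., and Schlechta, K. 2001. Distance semantics for
belief revision. \emph{Journal of Symbolic Logic} 66.
\item Liu, H., Lutz, C., Mili\v{c}i\'c, M., and Wolter, F. 2006. Updating
description logic ABoxes. In \emph{Proc.\ KR}.
\item Pratt, V. 1979. Models of program logics. In \emph{Proc.\ FOCS}.
\item Ribeiro, J., Nayak, A., and Wassermann, R. 2019. Belief update without
compactness in non-finitary languages. In \emph{Proc.\ IJCAI}.
\item Schild, K. 1991. A correspondence theory for terminological logics:
Preliminary report. In \emph{Proc.\ IJCAI}.
\item Schlechta, K. 1992. Some results on classical preferential models.
\emph{Journal of Logic and Computation} 2.
\item Slota, M. and Leite, J. 2010. Towards closed world reasoning in dynamic
open worlds. \emph{Theory and Practice of Logic Programming} 10, 547--564.
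Extended version: arXiv:1004.4342.
\item Slota, M., Leite, J., and Swift, T. 2011. Splitting and updating hybrid
knowledge bases. \emph{Theory and Practice of Logic Programming} 11.
\item Tur\'an, G. and Yaggie, J. 2014. Non-characterizability of belief
revision: An application of finite model theory. arXiv:1403.6512.
\item Winslett, M. 1990. \emph{Updating Logical Databases}. Cambridge
University Press.
\item Zheleznyakov, D., Kharlamov, E., Nutt, W., and Calvanese, D. 2020. On
expansion and contraction of DL-Lite knowledge bases. arXiv:2001.09365.
\end{list}
\endgroup

\appendix

\section{Properties of Update Algebras}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
KM~1 and KM~8 are immediate from the definition of $\oplus$. For KM~2, let
$I\in N$. Then $I\in[I,J]\cap N$ for every $J$, and $[I,I]=\{I\}$. So
$[I,J]\cap N=\{J\}$ holds exactly when $J=I$. For KM~5, if $[I,J]\cap N=\{J\}$
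and $J\in N'$, then $[I,J]\cap N\cap N'=\{J\}$.

For Relay, let $I\in M$ and $[I,J]\cap N=\{J\}$. If $[I,J]$ is disjoint from
$N'$, then $J\in M\oplus(N\cup N')$. Otherwise take $K\in[I,J]\cap N'$. Since
$J\in[K,J]\subseteq[I,J]$, we have $[K,J]\cap N=\{J\}$, so $J\in N'\oplus N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Let $\Ch$ consist of all idle channels and all pairs $(S,v)$ with
$S\ne\emptyset$ such that
\begin{equation}\label{eq:channel}
v\in\{u\}\diamond(V\setminus S)\qquad\text{for every }u\in S\enspace.
\end{equation}
Both $\diamond$ and $\diamond_\Sigma$ distribute over unions in the first
argument and return $\emptyset$ when that argument is empty. For $\diamond$
this follows from KM~8 and KM~2. So it suffices to compare
$\{w\}\diamond\alpha$ with $\{w\}\diamond_\Sigma\alpha$. If $w\in\alpha$, both
are $\{w\}$. Assume $w\notin\alpha$.

Let $v\in\{w\}\diamond_\Sigma\alpha$. Then $v\in\alpha$, and some channel
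$(S,v)$ has $w\in S$ and $\alpha\subseteq V\setminus S$. This channel is not
idle, so $v\in\{w\}\diamond(V\setminus S)$ by \eqref{eq:channel}. KM~5 gives
$v\in\{w\}\diamond\alpha$.

Conversely, let $v\in\{w\}\diamond\alpha$. By KM~1, $v\in\alpha$, so
$v\ne w$. Choose a maximal set $\alpha'\supseteq\alpha$ with
$v\in\{w\}\diamond\alpha'$, and put $S=V\setminus\alpha'$. By KM~2, $w\in S$.
For each $u\in S$, maximality gives $v\notin\{w\}\diamond(\alpha'\cup\{u\})$,
and Relay then gives $v\in\{u\}\diamond\alpha'$. Hence $(S,v)$ is a channel,
and it shows that $v\in\{w\}\diamond_\Sigma\alpha$.
\end{proof}

The next lemma is an algebraic form of the filtration method of modal logic
(Blackburn et al.\ 2001).

\begin{lemma}[Filtration]\label{lem:filt}
Let $\mathfrak B$ be a finite Boolean subalgebra of an update algebra, and let
$\lceil x\rceil$ be the least element of $\mathfrak B$ above $x$. Then
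$\mathfrak B$ with the operation
$\phi\diamond'\alpha=\lceil\phi\diamond\alpha\rceil$ is an update algebra.
\end{lemma}
\begin{proof}
The element $\lceil x\rceil$ is the join of the atoms of $\mathfrak B$ that
meet $x$. Hence $\lceil\cdot\rceil$ is monotonic, preserves binary joins,
fixes every element of $\mathfrak B$, and satisfies
$\lceil x\land\beta\rceil=\lceil x\rceil\land\beta$ for $\beta\in\mathfrak B$.
Applying $\lceil\cdot\rceil$ to both sides of the conclusion of each of the
five laws for $\diamond$ yields the same law for $\diamond'$.
\end{proof}

The remaining two proofs use Theorem~\ref{thm:real}, whose proof in
Appendix~\ref{app:tbox} does not depend on them.

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Condition 1 implies condition 2 by Proposition~\ref{prop:scheme} and
Theorem~\ref{thm:real}, and condition 2 clearly implies condition 3. Assume
condition 3. By Proposition~\ref{prop:sound}, $(2^{X_V},\oplus)$ is an update
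algebra. The sets $X_\phi$ form a finite Boolean subalgebra isomorphic to
$2^V$, and condition 3 says that
$X_{\phi\diamond\alpha}=\lceil X_\phi\oplus X_\alpha\rceil$.
Lemma~\ref{lem:filt} gives condition 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
A postulate that holds in all update algebras is valid by
Proposition~\ref{prop:sound}.

Suppose that a postulate fails in an update algebra under some assignment. Let
$\mathfrak B$ be the finite Boolean subalgebra generated by the values of its
subterms. By induction, each subterm has the same value in the algebra
$(\mathfrak B,\diamond')$ of Lemma~\ref{lem:filt}. So the postulate fails
there too. If $\mathfrak B$ has one element, the TBox
$\{\top\sqsubseteq\bot\}$ is a counterexample. Otherwise identify
$\mathfrak B$ with $2^V$. By Proposition~\ref{prop:scheme} and
Theorem~\ref{thm:real}, the map $\phi\mapsto X_\phi$ embeds
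$(\mathfrak B,\diamond')$ into $(2^{\md(\T)},\oplus)$ for an \dl{ALCOIF} TBox
$\T$. Each $X_\phi$ is defined by one concept assertion, and an embedding
preserves both the truth and the falsity of statements $s\le t$. This gives
the required counterexample.
\end{proof}

\section{Construction of the TBox}\label{app:tbox}

Fix a scheme $\Sigma=(V,\Ch)$.

\subsection{Registers}

The vocabulary of a \emph{register} consists of a role name $F$ and concept
names $L$, $G$, $G'$ and $B_v$ for $v\in V$. A \emph{content} is a set $r$ of
ground atoms over this vocabulary. Let $\Res$ (the reserve) be the conjunction
of $G$, $G'$ and all the $B_v$, and let
\[
C_v=B_v\sqcap\lnot G\sqcap\lnot G'\enspace.
\]
These are abbreviations, not new concept names. If $F(d,e)\in r$, we call $d$
a \emph{child} of $e$. A set $D\subseteq\Delta$ is \emph{branching} in $r$ if
it is nonempty and each of its elements has a child in $D\cap L^r$ and a child
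in $D\setminus L^r$.

\begin{definition}[Value of a register]
A content $r$ \emph{has value} $v$ if $F$ is functional in $r$, the sets
$\Res^r$ and $C_v^r$ are branching, and $C_u^r=\emptyset$ for all $u\ne v$.
\end{definition}

A content has at most one value.

\begin{lemma}\label{lem:split}
If $F$ is functional, then every branching set has two disjoint branching
subsets.
\end{lemma}
\begin{proof}
Let $D$ be branching and take an element of $D$ with two distinct children in
$D$. Since $F$ is functional, this element lies on at most one $F$-cycle, and
$F$ is injective on a cycle. So one of the two children, say $e$, lies on no
cycle. Let $e_1\ne e_2$ be children of $e$ in $D$. Let $D_i$ be the set of
elements of $D$ from which $e_i$ is reached by zero or more $F$-steps. Both
sets are branching. If they had a common element, then by functionality one of
$e_1,e_2$ would be reached from the other in $k\ge1$ steps. Applying $F$ once
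more would give $F^k(e)=e$, contrary to the choice of $e$.
\end{proof}

\begin{lemma}[Properties of registers]\label{lem:reg}\leavevmode
\begin{enumerate}
\item[(a)] For every $v\in V$, some content has value $v$.
\item[(b)] If $r$ has a value, then for every $u\in V$ some $r'\subseteq r$
has value $u$.
\item[(c)] If $r$ has value $v$ and $s$ is any content with
$C_v^s=\emptyset$, then some $r'\in[s,r]$ with $r'\ne r$ has value $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take two disjoint infinite full binary trees in $\Delta$. Let $F$ lead
from each node to its parent, and let $L$ hold at the left children. Make $G$,
$G'$ and all $B_u$ true on the first tree, and make $B_v$ true on the second.

(b) By Lemma~\ref{lem:split}, choose disjoint branching sets
$D_1,D_2\subseteq\Res^r$. Let $r'$ consist of the $F$-atoms and $L$-atoms of
$r$, all atoms for $G$, $G'$ and the names $B_w$ on $D_1$, and the atoms for
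$B_u$ on $D_2$. Then $r'\subseteq r$, $\Res^{r'}=D_1$, $C_u^{r'}=D_2$, and
$C_w^{r'}=\emptyset$ for $w\ne u$.

(c) By Lemma~\ref{lem:split}, choose a branching proper subset $D$ of $C_v^r$.
Let $e\in C_v^r\setminus D$. Since $e\notin C_v^s$, the contents $r$ and $s$
disagree on at least one of $B_v(e)$, $G(e)$ and $G'(e)$. For each such $e$,
switch exactly one atom of disagreement among these three, and call the result
$r'$. Then $r'\in[s,r]$, $r'\ne r$ and $C_v^{r'}=D$. Each modified element
still lacks $G$ or $G'$, so $\Res$ is unchanged. For $u\ne v$, each modified
element lacks $B_u$, because $C_u^r=\emptyset$. So $C_u$ stays empty. As $F$
and $L$ are unchanged, $r'$ has value $v$.
\end{proof}

\subsection{The TBox}

We use three registers with disjoint vocabularies, numbered modulo 3, and
write $C_{v,i}$ for the concept $C_v$ of register $i$. The \emph{basic
concepts} of a register are its concept names and the concept
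$\exists F.\top$. For each basic concept $E$ of each register we add a concept
name $\overline E$, called a \emph{lock}. In an interpretation, a register is
\emph{unlocked} if all its locks are empty. It is \emph{locked} if each of its
locks $\overline E$ is interpreted as the complement of $E$. Locks are not
part of the content.

We also use a constant $a$, a role name $U$, and a concept name $\Off_{i,c}$
for each register $i$ and each channel $c$. The models of $\T$ are to be the
interpretations that satisfy the following conditions.

\begin{enumerate}
\item[(T1)] $U(a,d)$ holds for all $d\in\Delta$, and the role $F$ of each
register is functional.
\item[(T2)] Exactly one of the atoms $\Off_{i,c}(a)$ is false. We call the
corresponding pair $(i,c)$ the \emph{mode}.
\item[(T3)] If the mode is $(i,(S,v))$, then
\begin{itemize}
\item register $i$ is unlocked and has a value in $S$;
\item register $i+1$ is locked and has value $v$;
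\item register $i+2$ is unlocked and has empty content.
\end{itemize}
\end{enumerate}

These conditions are expressible in \dl{ALCOIF}. Condition (T1) consists of
three functionality statements and the inclusion
$\top\sqsubseteq\exists U^-.\{a\}$, which makes $a$ a spy point in the sense
of Blackburn and Seligman (1995). Under (T1), a concept $C$ is nonempty
exactly when $\exists U.C$ holds at $a$. Its extension is branching exactly
when $a$ satisfies
\[
\exists U.C\ \sqcap\ \forall U.\Bigl(\lnot C\sqcup
\bigl(\exists F^-.(C\sqcap L)\sqcap\exists F^-.(C\sqcap\lnot L)\bigr)\Bigr)
\enspace.
\]
A content is empty exactly when all its basic concepts are empty. The lock
$\overline E$ is the complement of $E$ exactly when $E\sqcap\overline E$ and
$\lnot E\sqcap\lnot\overline E$ are empty. Thus (T2) and (T3) form a finite
Boolean combination of concepts evaluated at $a$, and can be written as one
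inclusion $\{a\}\sqsubseteq C$.

The \emph{state} of a model with mode $(i,c)$ is the value of its register
$i$. A model has state $v$ exactly when $a$ satisfies
\[
\St_v=\bigsqcup_{i,c}\bigl(\lnot\Off_{i,c}\sqcap\exists U.C_{v,i}\bigr)
\enspace.
\]

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Every model has exactly one state, so the sets $X_v$ partition $\md(\T)$. They
are nonempty by Lemma~\ref{lem:reg}(a), because every state belongs to the
source of a channel.

\emph{The inclusion
$X_\phi\oplus X_\alpha\subseteq X_{\phi\diamond_\Sigma\alpha}$.}
Let $I\in X_\phi$ and $[I,J]\cap X_\alpha=\{J\}$. If $I\in X_\alpha$, then
$J=I$ and its state is in $\phi\cap\alpha$. So assume $I\notin X_\alpha$. Let
$I$ have mode $(i,(S,v))$ and state $w$, and let $J$ have mode $(j,c')$ and
state $v'$. Then $w\in S\cap\phi$, $w\notin\alpha$ and $v'\in\alpha$.

We claim that $j=i+1$ and $v'=v$. Otherwise $C_{v',j}$ is empty in $I$:
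\begin{itemize}
\item if $j=i$, because register $j$ of $I$ has value $w\ne v'$;
\item if $j=i+1$, because it has value $v\ne v'$;
\item if $j=i+2$, because its content is empty.
\end{itemize}
Apply Lemma~\ref{lem:reg}(c), with $r$ and $s$ the contents of register $j$ in
$J$ and $I$, and replace $r$ by $r'$ in $J$. Since this register is unlocked
in $J$, the result is a model of $\T$ with state $v'$. It lies in $[I,J]$ and
differs from $J$. This contradiction proves the claim.

It follows that register $i=j+2$ has empty content in $J$. Let $u\in S$. By
Lemma~\ref{lem:reg}(b), we can delete atoms from register $i$ of $I$ so that
it has value $u$. Since this register is unlocked in $I$, the result is a
model of $\T$ with state $u$. It lies in $[I,J]$, because $J$ contains none of
the deleted atoms, and it differs from $J$ in its mode. Hence
$u\notin\alpha$. We have shown that $S\cap\alpha=\emptyset$, so the channel
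$(S,v)$ gives $v'=v\in\phi\diamond_\Sigma\alpha$.

\emph{The inclusion
$X_{\phi\diamond_\Sigma\alpha}\subseteq X_\phi\oplus X_\alpha$.}
Let $J$ be any model with state $v\in\phi\diamond_\Sigma\alpha$. Then
$J\in X_\alpha$. If $v\in\phi$, take $I=J$. Otherwise there are a channel
$c=(S,v)$ with $S\cap\alpha=\emptyset$ and a state $w\in S\cap\phi$. Write the
mode of $J$ as $(i+1,c')$. Define $I$ by the following table, keeping all
other atoms as in $J$.
\begin{center}
\begin{tabular}{l|ll}
 & in $I$ & in $J$\\ \hline
mode & $(i,c)$ & $(i+1,c')$\\
register $i$ & any content of value $w$, unlocked & empty, unlocked\\
register $i+1$ & the content it has in $J$, locked & value $v$, unlocked\\
register $i+2$ & empty, unlocked & some value, locked
\end{tabular}
\end{center}
Then $I$ is a model of $\T$ with state $w$, so $I\in X_\phi$.

Let $K\in[I,J]\cap X_\alpha$. We show that $K=J$. An atom that is false in $K$
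is false in $I$ or in $J$, so $K$ has the mode of $I$ or that of $J$. In the
first case its state would lie in $S$, which is disjoint from $\alpha$. So $K$
has the mode of $J$. By (T3), $K$ agrees with $J$ on the content of register
$i$ and on the locks of registers $i$ and $i+1$. It agrees with $J$ on the
content of register $i+1$ because $I$ does.

It remains to consider register $i+2$ and its locks. These have no true atoms
in $I$, so their true atoms in $K$ are true in $J$. For each basic concept $E$
of this register we get $E^K\subseteq E^J$ and
$\overline E^K\subseteq\overline E^J$. The register is locked in both $K$ and
$J$, so both inclusions are equalities. In particular, $F^K$ is a subset of
the partial function $F^J$ and has the same domain, so $F^K=F^J$. On all
remaining atoms, $I$ and $J$ agree. Hence $K=J$, and
$J\in X_\phi\oplus X_\alpha$.
\end{proof}

\section{Complexity of Validity}\label{app:complexity}

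By Theorem~\ref{thm:real} and the proof of Theorem~\ref{thm:complete}, a
postulate is invalid exactly when it fails in the one-element algebra or in
$(2^V,\diamond_\Sigma)$ for some scheme $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:exptime}]
\emph{Upper bound.} We use type elimination (Pratt 1979). Let $\Theta$ be the
set of subterms of the postulate. A \emph{type} is a set $\tau\subseteq\Theta$
that respects the Boolean symbols and such that, for each
$s\diamond t\in\Theta$,
\[
s\diamond t\in\tau\ \Rightarrow\ t\in\tau
\qquad\text{and}\qquad
s,t\in\tau\ \Rightarrow\ s\diamond t\in\tau\enspace.
\]
A set $S$ of types \emph{meets} a term if some member of $S$ contains it. A
pair $(S,\tau)$ is \emph{admissible} if, for each
$s\diamond t\in\Theta\setminus\tau$ with $t\in\tau$, the set $S$ meets $t$
whenever it meets $s$. A set $V$ of types is \emph{saturated} if, whenever
$s\diamond t\in\tau\in V$ and $s\notin\tau$, there is an admissible pair
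$(S,\tau)$ such that $S\subseteq V$ meets $s$ but not $t$.

In a scheme with an assignment, let the type of a state be the set of terms in
$\Theta$ whose value contains it. By the definition of $\diamond_\Sigma$, this
is a type, every channel gives an admissible pair of types, and the set of
types of states is saturated. Conversely, let $V$ be nonempty and saturated.
Take as channels all admissible pairs $(S,\tau)$ with
$\emptyset\ne S\subseteq V$ and $\tau\in V$; these include the idle channels.
Assign to each variable the set of types containing it. By induction, each
$s\in\Theta$ has the value $\{\tau\in V\mid s\in\tau\}$. In the case of
$s\diamond t$, the conditions on types together with admissibility give one
inclusion, and together with saturation they give the other.

The algorithm tries every truth assignment to the statements $s\le t$ that
falsifies the postulate. It starts with all types that contain $t$ whenever
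they contain $s$, for each true statement $s\le t$. It repeatedly removes a
type at which saturation fails, and so finds the greatest saturated subset. It
reports invalidity if, for each false statement $s\le t$, some remaining type
contains $s$ but not $t$. By the previous paragraph this is correct; an empty
set of remaining types corresponds to the one-element algebra.

To test saturation for $s\diamond t\in\tau$, start with the set $S$ of all
current types that do not contain $t$. While some $s'\diamond t'$ violates the
admissibility of $(S,\tau)$, remove from $S$ all types containing $s'$. No
admissible subset of $S$ contains a removed type, since no subset of $S$ meets
$t'$. So the result is the greatest admissible subset, and it suffices to
check whether it meets $s$. This takes time polynomial in the number of types
and in $|\Theta|$. The whole algorithm runs in exponential time.

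\emph{Lower bound.} Given formulae $\gamma$ and $\delta$ of basic modal logic,
it is \textsc{ExpTime}-hard to decide whether some Kripke model satisfies
$\gamma$ everywhere and $\delta$ somewhere. If such a model exists, a finite
one does (Schild 1991; Blackburn et al.\ 2001). Assume that the connectives
are $\lnot$, $\land$ and $\Diamond$. Take a variable $x_\chi$ for each
subformula $\chi$ and one more variable $p$. Consider the postulate with the
conclusion $x_\delta\le\bot$ and the hypotheses $\top\le x_\gamma$,
$x_{\lnot\chi}=\lnot x_\chi$, $x_{\chi\land\chi'}=x_\chi\land x_{\chi'}$ and
\[
x_{\Diamond\chi}=\bigl((x_\chi\land\lnot p)\diamond p\bigr)\lor
\bigl((x_\chi\land p)\diamond\lnot p\bigr)\enspace.
\]
In a scheme, the right-hand side preserves unions and the empty set as a
function of $x_\chi$. It is therefore the diamond operator of a relation on
$V$, and a counterexample to the postulate gives a Kripke model as required.

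Conversely, take such a finite Kripke model. By forming its product with a
cycle of length two, we may assume that each edge joins a set $p$ of worlds to
its complement, in one direction or the other. Take the idle channels and a
channel $(\{w\},v)$ for each edge from $v$ to $w$. The displayed right-hand
side is then the diamond operator of the model, and the postulate fails. As
\textsc{ExpTime} is closed under complement, validity is
\textsc{ExpTime}-hard.
\end{proof}

\section{Properties of Weaker Description Logics}\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The second assertion follows from the first, since by
Example~\ref{ex:schemes} KM~3 fails for \dl{ALCOIF} and does not follow from
the axioms.

Let $M=\md(\T\cup\A)$ and $N=\md(\T\cup\A')$ be nonempty. It suffices to find
$I\in M$ and $J\in N$ such that $[I,J]\cap N$ has a $\le_I$-minimal element,
for such an element belongs to $M\oplus N$. We interpret all predicates that
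do not occur in $\T$, $\A$ or $\A'$ as empty. By \emph{subconcepts} and
\emph{named} constants we mean those that occur in $\T$, $\A$ or $\A'$. We
regard $\forall R.C$ as an abbreviation of $\lnot\exists R.\lnot C$.

\emph{The case of \dl{ALCIF}.} Any model can be unravelled, in the usual way,
into one in which each element has finitely many role neighbours. Start with
its restriction to a finite nonempty set containing the named constants.
Whenever a node copies an element $d$ that satisfies a subconcept
$\exists R.C$, choose a witness $e$. Unless the node already has a neighbour
that copies $e$, add a new copy of $e$ and join the two by all the edges that
join $d$ and $e$. Copies have the concept names of their originals, and by
induction they satisfy the same subconcepts. No node has two neighbours that
copy the same element, so functionality is preserved. As there are no
nominals, we can add countably many disjoint copies of the result and then
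rename the elements so that the domain is $\Delta$.

Choose $I\in M$ and $J\in N$ of this kind. For $K\in[I,J]$, the truth of an
assertion, or of a TBox axiom at a given element, depends on a fixed finite
set of atoms. Take a nonempty $\le_I$-chain in $[I,J]\cap N$, and let $K$
differ from $I$ exactly where all members of the chain do. On each finite set
of atoms, $K$ agrees with some member of the chain. Hence $K\in N$, and $K$ is
a lower bound of the chain. Zorn's lemma gives a minimal element.

\emph{The cases of \dl{ALCOF} and \dl{ALCOI}.} In a given model, call two
elements equivalent if they are equal, or if they are both unnamed and satisfy
the same subconcepts. There are finitely many classes. Let $d^*$ be a fixed
representative of the class of $d$. For \dl{ALCOF}, replace each role atom
$P(d,e)$ by $P(d,e^*)$. For \dl{ALCOI}, replace it by $P(d,e^*)$ and
$P(d^*,e)$. By induction, the extension of every subconcept is unchanged. Role
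assertions are preserved, and so is functionality in the first case.

We thus obtain $I\in M$, $J\in N$ and a finite set $D$, containing the named
constants, such that every role atom of $I\cup J$ has an argument in $D$. For
\dl{ALCOF}, the second argument is in $D$. For $K\in[I,J]$ and $d\notin D$,
let the \emph{profile} of $d$ in $K$ be the set of atoms of $K$ that contain
$d$, with $d$ replaced by a placeholder. There are finitely many profiles, and
the profiles of different elements can be changed independently.

Whether $K\in N$ depends only on the atoms of $K$ over $D$ and on the set of
profiles that occur in $K$. Indeed, if two members of $[I,J]$ agree in these
respects, then induction on concepts shows that each element of $D$ satisfies
the same subconcepts in both, and so do elements with equal profiles. For
\dl{ALCOF}, functionality at an element is determined by the atoms over $D$ or
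by its profile.

Let the \emph{kind} of $d\notin D$ in $K$ be the pair of its profiles in $I$
and in $K$. Number the kinds $0,1,2,\dots$ so that a kind whose two profiles
differ in fewer atoms has a smaller number. Call a kind \emph{frequent} in $K$
if infinitely many elements have it, and let the \emph{weight} of $K$ be the
sum of $2^m$ over its frequent kinds $m$. Choose $K\in[I,J]\cap N$ of least
weight.

We claim that no $K'\in[I,K]\cap N$ changes the profile of an element whose
kind in $K$ is frequent. Otherwise let $m$ be the greatest frequent kind of
$K$ that has an element changed by $K'$, and let $m'<m$ be the kind of that
element in $K'$. Choose one witness for each profile that occurs in $K'$. Form
$K''$ from $K'$ by giving the kind $m'$ to all elements that have kind $m$ in
$K$, except for these witnesses. Then $K''\in[I,K]$. Moreover $K''\in N$,
since it has the same atoms over $D$ and the same set of profiles as $K'$.

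In passing from $K$ to $K''$, no kind of an element increases, and only
finitely many elements of kinds above $m$ change. So $K$ and $K''$ have the
same frequent kinds above $m$, while $m$ is not frequent in $K''$. Hence $K''$
has smaller weight than $K$, which is a contradiction.

By the claim, the members of $[I,K]\cap N$ differ from $K$ only on the atoms
over $D$ and on the profiles of a fixed finite set of elements. So
$[I,K]\cap N$ is finite and has a minimal element, which is also minimal in
$[I,J]\cap N$.
\end{proof}

\section{Properties of the Hybrid Update Operator}\label{app:hybrid}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
We build tracks that recognise the sequences in $\Hist$, and a program that
selects the tracks of the sequence that actually occurred.

\emph{The scheme.} Let $h=(\alpha_1,\dots,\alpha_n)\in\Hist$. Put $g(h)=f(h)$
if $f(h)\ne\emptyset$, and $g(h)=\alpha_n$ otherwise. For each $v\in g(h)$ we
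introduce a \emph{track of $h$}, made of the \emph{layers}
\[
S_j=\{(h,v,j,u)\mid u\in W\setminus\alpha_{j+1}\}\quad(0\le j<n),
\qquad S_n=\{(h,v,n,v)\}\enspace.
\]
The layers are nonempty because $h$ is reduced. We call $(h,v,n,v)$ a
\emph{final state of $h$}. For $0<j<n$ choose
$w_j\in\alpha_j\setminus\alpha_{j+1}$, and put $w_n=v$. The channels of the
track are $(S_j,(h,v,j+1,w_{j+1}))$ for $j<n$, and the idle channel of its
final state.

The \emph{colour} of a state is its last component. For each $w\in W$ we add
one more state of colour $w$, with an idle channel, so that all colours occur.
In the resulting scheme $\Sigma$, each state lies in the source of exactly one
channel. Let $\T$ be the TBox constructed for $\Sigma$ in
Appendix~\ref{app:tbox}, and let $Y_w$ be the set of its models whose state
has colour $w$.

An update of a set of states by $\beta\subseteq W$ will mean an update, with
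$\diamond_\Sigma$, by the set of states with colour in $\beta$. Such an update
keeps a state in place, removes it, or moves it to the next layer of its
track. A move from $S_j$ to $S_{j+1}$ takes place exactly when
$w_{j+1}\in\beta\subseteq\alpha_{j+1}$. For $h,k\in\Hist$, let $\Out(h,k)$ be
the result of updating the union of the layers $S_0$ of the tracks of $h$ by
the sequence $k$. Then:
\begin{enumerate}
\item[(i)] $\Out(h,h)$ is the set of final states of $h$, and their colours
form $g(h)$.
\item[(ii)] If $\Out(h,k)$ contains a final state, then either $h$ is shorter
than $k$, or they have the same length and each member of $k$ is a subset of
the corresponding member of $h$.
\end{enumerate}
The relation between $h$ and $k$ in the conclusion of (ii) is a partial order.
Extend it to a linear order $\preceq$ on $\Hist$.

\emph{The program.} Let $\first(h)$ be the set of atoms $\Off_{i,c}(a)$ such
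that the source of $c$ is the layer $S_0$ of a track of $h$. Define $\last(h)$
in the same way for the layers $S_n$. A set of models of $\T$ contains a model
in a final state of $h$ exactly when some atom of the nonempty set $\last(h)$
is not known in it. The program $\Prog$ has the following rules.
\begin{enumerate}
\item[(P1)] The fact $p$, for each atom $p=\Off_{i,c}(a)$ that belongs to no
set $\first(h)$.
\item[(P2)] The rule $p\leftarrow q_1,\dots,q_m$, for each $h$ and
$p\in\first(h)$, where $\last(h)=\{q_1,\dots,q_m\}$.
\item[(P3)] The rule $p\leftarrow\mathit{not}\ q$, for all $p\in\first(h)$ and
$q\in\last(h')$ such that either $h\prec h'$, or $h=h'$ and $f(h)=\emptyset$.
\end{enumerate}

\emph{Its stable models.} Fix the update sequence $k\in\Hist$. For
$Z\subseteq\Hist$, consider the facts (P1) together with the atoms in
$\first(h)$ for all $h\in Z$. Under $\T$ they say exactly that the state lies
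in the layer $S_0$ of a track of some $h\notin Z$. By Theorem~\ref{thm:real},
updating them by $k$ gives
\[
M_Z=\bigcup_{h\notin Z}X_{\Out(h,k)}\enspace.
\]

Every stable model is a nonempty subset of $\md(\T)$. Let $M$ be such a
subset. Let $Z(M)$ be the set of those $h$ for which $M$ contains a model in a
final state of some $h'$ related to $h$ as in (P3). In the reduct $\Prog^M$,
the rules (P3) leave exactly the facts in $\first(h)$ for $h\in Z(M)$. Let
$Z_0$ be the set of those $h$ for which $\Out(h,k)$ contains no final state.

No atom is known in the set of all interpretations, so the first step of the
fixed point iteration yields $M_{Z(M)}$. In the second step, the rules (P2)
for $h$ apply exactly when $h\in Z(M)\cup Z_0$. The tracks are disjoint, so
the same rules apply in the third step. Hence $M$ is a stable model if and
only if
\begin{equation}\label{eq:fix}
M=M_{Z(M)\cup Z_0}\enspace.
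\end{equation}
By (i), $k\notin Z_0$, and by (ii), every $h\succ k$ is in $Z_0$. So a
solution of \eqref{eq:fix} contains no model in a final state of any
$h\succ k$.

Suppose that $f(k)\ne\emptyset$ and that $M$ satisfies \eqref{eq:fix}. Then
$k\notin Z(M)$, so $M$ includes $X_{\Out(k,k)}$. By (i), every $h\prec k$ is
then in $Z(M)$, and so $M=X_{\Out(k,k)}$. Conversely, this set has
$Z(M)=\{h\mid h\prec k\}$ and therefore satisfies \eqref{eq:fix}. It is thus
the only stable model, and by (i) it meets $Y_w$ exactly when $w\in f(k)$.

Suppose that $f(k)=\emptyset$ and that $M$ satisfies \eqref{eq:fix}. By the
definition of $Z(M)$, the set $M$ contains a model in a final state of $k$
exactly when $k\in Z(M)$. By \eqref{eq:fix} and (i), it does so exactly when
$k\notin Z(M)$. So there is no stable model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
\emph{Soundness.} Every stable model is a value of an operator
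$T_{\Prog^M\oplus^{\T}\A}$. By KM~1 it is contained in $\md(\T)$ and in the
last update. This gives H~2 and the first part of H~1; the second part holds
by the definition of $\vdash$. Under the hypothesis of H~3, updating any
subset of $\md(\T)$ by $\bar\alpha$ gives a subset of $\beta$, so by KM~2 the
further update by $\beta$ has no effect. The two sequences in H~3 therefore
define the same operator for every reduct, and have the same stable models. If
a sequence contains $\bot$, the operator always returns $\emptyset$ and there
is no stable model, which gives H~4.

\emph{Completeness.} Suppose that a hybrid postulate fails in a Boolean
algebra with a relation $\vdash$ that satisfies H~1--H~4. Restrict both to the
finite subalgebra generated by the values of the variables. If this subalgebra
has one element, then all statements are true in it, as they are for the TBox
$\{\top\sqsubseteq\bot\}$, which is then a counterexample. Otherwise identify
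it with $2^W$.

By H~1, for each sequence $\bar\alpha$ of subsets of $W$ there is a set
$f(\bar\alpha)$ such that $\bar\alpha\vdash\psi$ holds exactly when
$f(\bar\alpha)\subseteq\psi$. By H~2, it is a subset of the last member of
$\bar\alpha$. Consider the values of the finitely many sequences in the
postulate. Each one that does not contain $\emptyset$ can be turned into a
reduced sequence by repeatedly deleting a member as in H~3. Let $\Hist$ be the
set of reduced sequences so obtained, and apply Proposition~\ref{prop:free} to
$\Hist$ and $f$.

Assign to each variable with value $\phi$ the ABox that defines $Y_\phi$.
Since $\phi\mapsto Y_\phi$ is a Boolean embedding, all statements $s\le t$
keep their truth values. For a sequence $h\in\Hist$, all stable models are
contained in $Y_\psi$ exactly when $f(h)\subseteq\psi$, that is, when
$h\vdash\psi$. Both the given relation and the one defined by $\Prog$ and $\T$
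satisfy H~1, H~3 and H~4. So they also agree on the sequences that were
reduced to members of $\Hist$, and on those that contain $\emptyset$. Every
statement of the postulate thus keeps its truth value, and the postulate is
not valid.
\end{proof}

\end{document}
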